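# Sensing Capacity of Wide Beams: Tradeoffs of SNR, Beam Size and Beam Shape

Claude

*Autonomous unpublished manuscript*

***Abstract*— A wide-beam sensor spreads its power evenly over a region and reports a noisy count of the targets in it. We determine the high-SNR sensing capacity of this modality in the limit of small Hamming distortion, for non-adaptive beams and Bernoulli targets at independent uniform sites in $d\ge2$ dimensions. Balls of volume $\mathrm{SNR}^\gamma$, $0<\gamma\le d$, attain exactly the fraction $\min\{(1-1/d)\gamma,\,1-\gamma/d\}$ of the general upper bound on sensing capacity. Convex beams of that volume and bounded aspect ratio do no better. The fraction peaks at $1-1/d$, when the beam volume matches the SNR. Shape also matters: axis-parallel cubes have capacity $O(\log\log \mathrm{SNR})$. The main tool is a small-ball estimate for the joint counts of $n$ random points in order $n/\log n$ balls.**

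## I. Introduction

Suppose that targets occupy some of $n$ known sites, and that each of $m$ sensors illuminates a contiguous region with constant gain. A sensor has fixed power, so a wider beam covers more sites but sees each one less clearly. We ask how many sites per sensor such a network can monitor, and how wide its beams should be.

Sensing capacity was introduced by Rachlin, Negi and Khosla; see [13]. Aeron, Zhao and Saligrama [1] studied its dependence on the SNR $\rho$, the sparsity $\alpha$ and the diversity $l$, the number of sites seen by one sensor. For binary targets and Hamming distortion $D$, their upper bound is

$$C\le \frac{\frac12\log(1+\alpha\rho)}{H_2(\alpha)-H_2(D)}.\tag{1}$$

It holds for every modality, since it needs only the variance of an observation. They also examined wide beams on a line, modeled as a subsampled filter with all coefficients equal to one. They argued that this modality performs poorly, and turned to random coefficients.

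We show that the same filter, with a round footprint, behaves very differently in dimension $d\ge2$. For randomly placed sites, high SNR and small distortion, it achieves the fraction $1-1/d$ of (1), and no more. We also find the fraction for every beam volume $l=\rho^\gamma$. It rises until $l=\rho$ and falls back to zero at $l=\rho^d$.

A heuristic predicts the answer. Coarse target counts cost little to learn, so the useful part of an observation comes from the roughly $l^{1-1/d}$ sites near the rim of the beam. Their count fluctuates by $l^{(1-1/d)/2}$ and is read with resolution $\max\{1,\sqrt{l/\rho}\}$. Each sensor should therefore supply the logarithm of the ratio of these two quantities.

The difficulty is to prove that heavily overlapping beams all supply this much at once. A ball of given radius has only $d$ parameters, so arguments based on independent matrix entries do not apply. We instead prove a Gaussian approximation that holds simultaneously for all bounded weightings of the beams, and apply it at successively finer scales.

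Section II defines the model. Section III states the results and proves achievability. Section IV proves the upper bounds, and Section V compares the results with earlier work. The Appendix proves the small-ball estimate.

## II. Problem Set-up

Logarithms are base 2, and $H_2$ is the binary entropy function. The dimension $d$ and the parameters $0<D<\alpha\le\frac12$ are fixed.

### A. The target field

*Definition 2.1:* The *sites* $P_1,\dots,P_n$ are independent and uniform in $\Lambda_n=[0,n^{1/d}]^d$. They are known to the designer and the decoder. The *targets* $X_1,\dots,X_n$ are i.i.d. Bernoulli($\alpha$), independent of the sites.

### B. The choice of beams

*Definition 2.2:* A *beam* is a set $B\subset\Lambda_n$. Let $n(B)$ be its number of sites, and let $S(B)=\sum_{P_i\in B}X_i$ be its *count*. Beams $B_1,\dots,B_m$ give the observations

$$Y_b=\sqrt{\rho/n(B_b)}\;S(B_b)+W_b,$$

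where the $W_b$ are independent standard Gaussians. An empty beam gives $Y_b=W_b$. The beams may depend on the sites but not on the observations.

Every nonzero row of the sensing matrix thus has power $\rho$, as in [1]. The sites have unit density, so the volume of a beam plays the role of its diversity.

A convex beam is *$A$-round* if, for some $w$, it contains a ball of radius $w$ and lies in the concentric ball of radius $Aw$. The $1$-round beams are the balls.

### C. Sensing capacity

*Definition 2.3:* The *sensing capacity* $C(D,\rho)$ of a class of beams is the supremum of $\liminf n/m$ over sequences of designs from the class, and decoders, such that

$$\Pr\{d_H(\mathbf X,\hat{\mathbf X})>Dn\}\to0 .$$

Here $d_H$ is the Hamming distance, and $n\to\infty$ with $\rho$ fixed.

## III. Main results

### A. Sensing capacity

For $\gamma>0$ let

$$\kappa(\gamma)=\max\Big\{0,\ \min\Big\{\Big(1-\frac1d\Big)\gamma,\ 1-\frac\gamma d\Big\}\Big\}.$$

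*Theorem 3.1:* Fix $d\ge2$, $A\ge1$ and $\gamma>0$. The capacity of the $A$-round beams of volume $\rho^\gamma$ obeys

$$\frac{\kappa(\gamma)}{H_2(\alpha)}\le\liminf_{\rho\to\infty}\frac{C(D,\rho)}{\frac12\log\rho}\le\limsup_{\rho\to\infty}\frac{C(D,\rho)}{\frac12\log\rho}\le\frac{\kappa(\gamma)}{H_2(\alpha)-H_2(D)}.$$

If $A$-round beams of all volumes may be mixed, the same bounds hold with $\kappa(1)=1-1/d$. The lower bounds are achieved by balls of a single radius.

The two sides meet as $D\to0$. In the plane, discs of area $\rho$ attain one half of (1), while discs of area $\rho^{1/2}$ or $\rho^{3/2}$ attain one quarter. In particular, the capacity of this modality is not monotone in diversity.

The same method treats noiseless counts.

*Theorem 3.2:* Let $d\ge2$ and suppose the counts are observed exactly. For every $\epsilon>0$, distortion at most $D$ is achieved with probability tending to one by at most

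$$(1+\epsilon)\,\frac{2d}{d-1}\,\frac{nH_2(\alpha)}{\log n}$$

balls of a single radius. Any convex beams that achieve this must number at least

$$\Big(\frac{2d}{d-1}-o(1)\Big)\frac{n(H_2(\alpha)-H_2(D))}{\log n}.$$

We prove the achievability parts of both theorems next, and the converses in Section IV.

### B. Achievable sensing capacity

Put $\sigma=(d-1)/2$. Fix $M\ge4$ and $\mu>0$, and let $R\to\infty$. Identify opposite faces of a cube of side $N=MR$ to obtain a torus. Divide it into $J$ cubic *cells* of side $s=N/\lceil\sqrt N\rceil$. Let $B_1,\dots,B_m$ be balls of radius $R$ on the torus with independent uniform centers, where $m=\lceil\mu N^d/\log R\rceil$.

*Theorem 3.3:* Fix $d\ge2$, $0\le g<\sigma$ and $\epsilon,\eta>0$. With probability tending to one, the balls have the following property. Take any finite family of independent points $P_i$, each uniform in an assigned cell, and any fixed signs $z_i\in\{\pm1\}$. If $\omega J$ of the cells are each assigned at least $\epsilon s^d$ points, then

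$$\sup_{y\in\mathbb R^m}\Pr\Big\{\max_b\Big|\sum_i z_i1_{B_b}(P_i)-y_b\Big|\le R^g\Big\}\le R^{-m((\sigma-g)\omega-\eta)}.$$

The proof is in the Appendix. We first use the theorem to decode one block.

*Lemma 3.1:* Fix $0\le g<\sigma$ and $\epsilon_0>0$, and take $\mu=(1+\epsilon_0)H_2(\alpha)/(\sigma-g)$. There are $M$ and $\epsilon$ such that, for large $R$, some family of at most $m$ balls of radius $R$ inside $[0,N]^d$ has the following property.

Suppose each cell holds between $(1-\epsilon)s^d$ and $(1+\epsilon)s^d$ independent uniform sites. Then, with probability $1-o(1)$ uniformly in the cell populations, any readings of the counts accurate to $R^g/2$ determine the targets up to $DN^d/2$ errors.

*Proof:* We choose $\eta$ small and $M$ large, and then $\epsilon\le D/4$ small in terms of $\eta$.

A random ball wraps around the torus with probability at most $2d/M$. Hence some family satisfies Theorem 3.3 and has at most $m_0=3dm/M$ wrapping balls. We use only the other balls as beams. Let $\mathbf G$ be the incidence matrix of all $m$ balls.

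Call a binary vector *typical* if its fraction of ones in every cell is within $\epsilon$ of $\alpha$. The vector $\mathbf X$ is typical with probability $1-o(1)$, and we condition on its value. The decoder returns any typical $\mathbf x$ whose counts are within $R^g/2$ of the readings.

If the decoder fails, then $\mathbf z=\mathbf x-\mathbf X$ has more than $DN^d/2$ nonzero entries, and $|(\mathbf{Gz})_b|\le R^g$ for every beam used. Let $\Omega$ be the set of cells in which $\mathbf z$ has at least $\epsilon s^d$ nonzero entries, and write $|\Omega|=\omega J$. The weight of $\mathbf z$ is at most $(2\omega+\epsilon)N^d$, so $\omega\ge D/8$.

The vector $\mathbf x$ is typical on $\Omega$ and close to $\mathbf X$ in every other cell. For small $\epsilon$, a given $\Omega$ therefore arises from at most $2^{(\omega H_2(\alpha)+\eta)N^d}$ vectors. The unused coordinates of $\mathbf{Gz}$ take at most $(4N^d+1)^{m_0}$ values. By Theorem 3.3, the failure probability is at most

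$$\sum_{\Omega:\ \omega\ge D/8}2^{(\omega H_2(\alpha)+\eta)N^d}(4N^d+1)^{m_0}R^{-m((\sigma-g)\omega-\eta)}\le 2^{J-N^d\left(\epsilon_0H_2(\alpha)D/8-O(\eta+1/M)\right)}.$$

The implied constant depends only on $d,g,\epsilon_0$. Since $J=o(N^d)$, the bound tends to zero. ■

*Achievability in Theorem 3.1:* We may assume $\gamma<d$. Choose $R$ so that the balls have volume $\rho^\gamma$, and put

$$g_0=\max\{0,\tfrac d2(1-1/\gamma)\}<\sigma .$$

Fix $g\in(g_0,\sigma)$. Pack $\Lambda_n$ with blocks of side $N$, leaving volume $o(n)$, and use the design of Lemma 3.1 in each block. Call a block *regular* if its cell populations satisfy the lemma.

In a regular block, $\sqrt{n(B_b)/\rho}\,Y_b$ is the count plus Gaussian noise of standard deviation at most $\sqrt{2N^d/\rho}=O(R^{g_0})$. All readings in the block are thus accurate to $R^g/2$ with probability tending to one as $\rho\to\infty$.

By the Chernoff bound, the expected fraction of sites outside regular blocks tends to zero as $n\to\infty$ and then $\rho\to\infty$. Moving one site changes their number by $O(N^d)$, so this fraction concentrates as $n\to\infty$. Given the cell of every site, the regular blocks are decoded independently. Hence, for large fixed $\rho$, there are at most $Dn$ errors with probability tending to one.

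The sensing rate is at least $N^d/m$, and

$$(\sigma-g_0)\log R=\tfrac12\kappa(\gamma)\log\rho+O(1).$$

Letting $g\downarrow g_0$ and $\epsilon_0\downarrow0$ gives the lower bound. ■

*Achievability in Theorem 3.2:* Apply Lemma 3.1 with $g=0$ and $N=n^{1/d}$. The single block is regular with probability tending to one, and $\log R=\frac1d\log n+O(1)$. ■

## IV. Effect of Beam Size and Shape

By the rate-distortion converse, any successful scheme satisfies

$$I(\mathbf X;\mathbf Y\mid P_1,\dots,P_n)\ge n(H_2(\alpha)-H_2(D)-o(1)).\tag{2}$$

We bound the left side by revealing side information of small entropy.

*Lemma 4.1:* Fix the sites, and let $U$ be a function of $\mathbf X$. Suppose each count $S(B_b)$ is a function of $U$ plus the sum $T_b$ of the targets at a fixed set of $V_b$ sites. Then

$$I(\mathbf X;\mathbf Y)\le H(U)+\sum_b\tfrac12\log\min\Big\{1+V_b,\ 1+\frac{\rho V_b}{n(B_b)}\Big\}+O(m),$$

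where empty beams are omitted. For exact counts, the bound holds with $1+V_b$ in place of the minimum.

*Proof:* Subtract the function of $U$ from each observation, leaving $Y_b'=\sqrt{\rho/n(B_b)}\,T_b+W_b$. Then

$$I(\mathbf X;\mathbf Y\mid U)\le\sum_b\big(h(Y_b')-h(W_b)\big)=\sum_bI(T_b;Y_b').$$

Each term is at most the binomial entropy $H(T_b)\le\frac12\log(1+V_b)+O(1)$. The Gaussian maximum-entropy bound gives the other estimate. For exact counts, use $H(\mathbf Y\mid U)\le\sum_bH(T_b)$. ■

### A. Effect of sensing diversity

*Converse in Theorem 3.1:* Let $r$ be a large power of two, independent of $\rho$. In this proof the cells are the dyadic cubes of side $r$ inside $\Lambda_n$.

Call a dyadic cube of side $u\ge r$ inside $\Lambda_n$ *irregular* if its number of sites is outside $[u^d/2,2u^d]$. Call a site *exposed* if it lies in no cell, or within distance $2A\sqrt d\,u$ of an irregular cube of some side $u$. Only $O(1)$ cubes of each side are relevant to a given site. By the Chernoff bound, a site is exposed with probability $O(e^{-r^d/10})+o(1)$.

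Let $U$ list the targets at exposed sites and the sum over the unexposed sites of each cell. A cell has at most $2r^d$ unexposed sites. Given $\epsilon>0$, we can therefore choose $r$ so that $H(U)$, averaged over the sites, is at most $\epsilon n$ for large $n$.

Consider an $A$-round beam with inner radius $w$. Its count is known from $U$, except for unexposed sites in cells that meet its boundary. Hence $V_b=O((1+w)^{d-1})$.

Suppose that $V_b>0$ and $w\ge2\sqrt d\,r$. The center of the beam lies in a dyadic cube of side $u\in(w/(2\sqrt d),w/\sqrt d]$, and this cube is inside the beam. It is within distance $Aw$ of an unexposed site, so it is not irregular. Thus $n(B_b)\ge u^d/2$ and $V_b/n(B_b)=O(1/w)$. In the remaining cases $V_b=O(1)$.

Each beam therefore contributes at most

$$\tfrac12\log\min\{(1+w)^{d-1},\ 1+\rho/w\}+O(1)\tag{3}$$

to Lemma 4.1, with a constant independent of $\rho$ and $n$. When $w$ is of order $\rho^{\gamma/d}$, this is $\frac12\kappa(\gamma)\log\rho+O(1)$. For every $w$, it is at most $\frac12(1-1/d)\log\rho+O(1)$. Combine with (2), and let $\rho\to\infty$ and then $\epsilon\to0$. ■

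For $d=1$ the same proof shows that the capacity of intervals stays bounded as $\rho\to\infty$. This agrees with the discussion of filters in [1].

### B. Convex beams without noise

*Converse in Theorem 3.2:* Divide $\Lambda_n$ into cubes of side $r$, with $r^d$ of order $\log^2n$. With probability tending to one, each has at most $2r^d$ sites. The complementary event contributes $o(n)$ to (2).

Let $U$ list the counts of these cubes, so that $H(U)=o(n)$. The boundary of a convex set meets $O((n^{1/d}/r)^{d-1})$ cubes, whence $V_b=O(rn^{1-1/d})$. Lemma 4.1 and (2) give the result. ■

### C. Effect of beam shape

Cubes have the same order of surface area as balls of equal volume. Nevertheless, aligned cubes fall far short of Theorem 3.1.

*Proposition 4.1:* Axis-parallel cubes of arbitrary sizes have $C(D,\rho)=O(\log\log\rho)$.

*Proof:* Keep the side information of Section IV-A, with $A=\sqrt d$. By (3), cubes of side at least $\rho$ contribute $O(1)$ each.

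Let $k=\lceil\log\rho\rceil$, and let $V$ be a power of two of order $k^d$. Let $\mathcal D$ consist of the products of dyadic intervals that have volume $V$ and all sides at most $2\rho$. These boxes form $O(k^{d-1})$ tilings of space.

Add to $U$ the targets in every member of $\mathcal D$ that has more than $2V$ sites. Add also the sum over the remaining sites of each member. For large $n$, the added entropy per site is on average

$$O\big(k^{d-1}(e^{-V/10}+V^{-1}\log V)\big),$$

which tends to zero as $\rho\to\infty$.

An interval shorter than $\rho$ is covered by $O(k)$ disjoint dyadic intervals. All lie inside it, except possibly two of length at most $\rho^{-d}$. Taking products covers a cube of side less than $\rho$ by $O(k^d)$ disjoint dyadic boxes.

The boxes of volume at least $V$ lie inside the cube and are disjoint unions of members of $\mathcal D$, so their counts are known. Each other box lies in a member of $\mathcal D$, so it has at most $2V$ unrevealed sites. Thus $V_b=O(k^dV)$, and the beam contributes $O(\log k)$. Now apply (2). ■

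## V. Comparison with Existing Bounds

*Sensing capacity.* The extended version [2] of [1] gives upper bounds for random and contiguous $\{0,1\}$ sensing matrices. Reference [13] gives random-coding lower bounds for contiguous sensors of fixed range. We know of no earlier determination of the high-SNR growth rate for constant-gain balls, or of the best exponent for their volume.

*Coin weighing.* With arbitrary subsets, $(2+o(1))n/\log n$ non-adaptive exact counts are necessary and sufficient to identify $n$ bits [6], [10]. At $\alpha=\frac12$, Theorem 3.2 shows that convexity changes the constant to $2d/(d-1)$ for almost exact recovery at random sites. In the plane the constant is $4$. Geometric restrictions on Boolean group tests are studied in [5].

*Discrepancy.* The scale $l^{1/2-1/(2d)}$ is familiar from the work of Beck [4] and Alexander [3]. Our uses of Fourier decay, boundary cells and dyadic boxes come from that subject [11].

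The closest reconstruction result is due to Muthukrishnan and Nikolov [12]. They identified $n^{1-1/d}$ as the critical noise variance for privacy of half-space counts, through a reconstruction attack with polynomially many queries. Its analogue here is the endpoint $\gamma=d$. Theorem 3.1 gives the leading constant in the number of queries throughout $0<\gamma<d$.

*Small-ball estimates.* Bounding concentration by the measure of the set where a characteristic function is large goes back to Esseen [7] and Halász [8]. Hoberg and Rothvoss [9] used Fourier inversion for $m$ sets with independent incidences and at least order $m^2\log m$ points. Theorem 3.3 gives only the exponential order, but it treats geometric sets with order $m\log m$ points.

Our lower bounds use the randomness of the sites and an exhaustive decoder. They do not cover lattice sites or exact recovery. At fixed $D>0$, the factor $H_2(\alpha)/(H_2(\alpha)-H_2(D))$ remains between the upper and lower bounds.

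## VI. Appendix

We work on the torus of Section III-B. Write $\langle f\rangle$ for the mean of $f$ on the torus, and $\langle f\rangle_Q$ for its mean on a cell $Q$. Let $\Pi f$ equal $\langle f\rangle_Q$ on each $Q$. Function norms and Fourier coefficients use normalized measure. Define

$$\varphi_Q(\theta)=\Big\langle\exp\Big(i\sum_b\theta_b1_{B_b}\Big)\Big\rangle_Q,\qquad\theta\in\mathbb R^m.$$

We will show that few $\theta$ make $|\varphi_Q(\theta)|$ large on many cells.

Fix $0<\eta<\frac14$, $\lambda\ge1$ and an integer $L$. Call $t$ *admissible* if $R^{-\sigma+\eta}\le t\le R^{-\eta}$. The lemmas below concern one admissible $t$ and large $R$. Constants in $\lesssim$ and $\asymp$ may depend on $d,M,\mu,\eta,\lambda,L$, but not on $R$ or $t$. *With high probability* means with probability $1-O(1/R)$ over the centers, uniformly in $t$.

Let $e_1$ be the first coordinate vector. For $0<\delta\le1$ put

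$$E_b=\{x\in B_b:x+\delta e_1\notin B_b\},\qquad a=\langle1_{E_b}\rangle,\qquad w_{bQ}=\frac{|E_b\cap Q|}{|E_b|}.$$

Then $\sum_Qw_{bQ}=1$. Also $a\asymp\delta/R$, and $a$ is continuous in $\delta$. We choose $\delta$ so that $mt^2a=\lambda^2$. This gives $\delta\lesssim R^{-2\eta}\log R$, and therefore

$$mt^2a=\lambda^2,\qquad a\ge1/m,\qquad ma^d\le R^{-2\eta}.\tag{4}$$

For $h\in\{1,\dots,L\}^d$, define

$$\chi_b(x)=\sum_{u\in\{0,1\}^d}(-1)^{|u|}1_{B_b}\big(x+(u\cdot h)\delta e_1\big),\qquad q_b=\Pi(\chi_b^2).$$

The function $\chi_b$ is integer valued, bounded by $2^d$, and supported within $dL\delta$ of $\partial B_b$. Hence $\langle\chi_b^2\rangle\lesssim a$. By convexity, only the term $u=0$ is nonzero on $E_b$. Thus

$$q_b\ge aJw_{bQ}\quad\text{on }Q.\tag{5}$$

*Lemma 6.1:* For every fixed $f\in L^2$, with expectation over the center of $B_b$,

$$\mathbf E|\langle f\chi_b\rangle|^2\lesssim a^{d+1}\|f\|_2^2,\qquad \mathbf E|\langle f(\chi_b^2-q_b)\rangle|^2\lesssim a^2R^{-1/2}\|f\|_2^2.$$

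*Proof:* Let $\chi$ correspond to the ball $B$ centered at zero, and let $\zeta\ne0$ be a frequency. The classical Bessel estimate gives $|\widehat{1_B}(\zeta)|\lesssim(R|\zeta|)^{-(d+1)/2}$ [14, Ch. VIII]. The $d$ differences multiply this by at most a constant times

$$\min\{1,\delta|\zeta|\}^d\le(\delta|\zeta|)^{(d+1)/2}.$$

So $|\hat\chi(\zeta)|\lesssim a^{(d+1)/2}$, and $\hat\chi(0)=0$. As a function of the center, $\langle f\chi_b\rangle$ is a convolution. Parseval's identity gives the first bound.

For the second, use polar coordinates with axis $\zeta$. Each translate of $B$ meets the sphere $|x|=r$ in a cap, so $\chi^2$ has boundedly many jumps along each meridian. For $r\asymp R$, van der Corput's oscillatory integral estimate [14, Ch. VIII] gives

$$\Big|\int_Ie^{-ir|\zeta|\cos\vartheta}\sin^{d-2}\vartheta\,d\vartheta\Big|\lesssim(R|\zeta|)^{-1/2}$$

uniformly over intervals $I\subset[0,\pi]$. Integrating over meridians and over $|r-R|\le dL\delta$ yields $|\widehat{\chi^2}(\zeta)|\lesssim a(R|\zeta|)^{-1/2}$.

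Put $f_0=f-\Pi f$, so that $\langle f(\chi_b^2-q_b)\rangle=\langle f_0\chi_b^2\rangle$. For smooth $F$, the Poincaré inequality on cells gives

$$|\langle f_0F\rangle|=|\langle f_0(F-\Pi F)\rangle|\lesssim s\|f\|_2\|\nabla F\|_2.$$

By duality, $\sum_{\zeta\ne0}|\hat f_0(\zeta)|^2/|\zeta|^2\lesssim s^2\|f\|_2^2$. Cauchy–Schwarz then gives $\sum_{\zeta\ne0}|\hat f_0(\zeta)|^2/|\zeta|\lesssim s\|f\|_2^2$. Since $\hat f_0(0)=0$ and $s\asymp\sqrt R$, Parseval's identity finishes the proof. ■

*Lemma 6.2:* With high probability, for all $h$, all cells $Q$ and all $\xi\in\mathbb R^m$,

$$\sum_bw_{bQ}\ge(1-\eta)\frac mJ,\qquad \Big\|t^2\sum_bq_b\Big\|_\infty\lesssim1,\qquad\Big\|\sum_b\xi_b\chi_b\Big\|_2^2\lesssim a\sum_b\xi_b^2.$$

*Proof:* For fixed $Q$, each of the sequences $w_{bQ}$ and $\langle\chi_b^2\rangle_Q/(J\langle\chi_b^2\rangle)$ is i.i.d. in $[0,1]$ with mean $1/J$. Since $m/J\gtrsim R^{d/2}/\log R$, the Chernoff bound gives the first two claims.

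For the third we use the matrix Chernoff inequality [15, Theorem 1.1]. If $\mathbf S$ is a sum of independent positive semidefinite $k\times k$ matrices of norm at most $u$, and $\|\mathbf{ES}\|\le\nu\le x$, then

$$\Pr\{\|\mathbf S\|\ge x\}\le k(e\nu/x)^{x/u}.$$

Let $\tilde\chi_b$ be $\chi_b$ averaged over a fixed grid of mesh of order $R^{-2d}$. These functions lie in a space whose dimension is polynomial in $R$. Only grid cubes meeting one of $2^d$ spheres are affected, so

$$\sum_b\|\chi_b-\tilde\chi_b\|_2^2\lesssim mR^{-2d-1}\lesssim a.$$

It therefore suffices to bound the norm of $\mathbf S=\sum_b\tilde\chi_b\otimes\tilde\chi_b$. We may take $u\asymp a$. By Lemma 6.1 and (4), we may take $\nu\lesssim ma^{d+1}\le aR^{-2\eta}$. Choosing $x$ to be a large constant multiple of $a$ makes the failure probability $O(1/R)$. ■

The next lemma is the main step. Its weights $\xi$ may depend on the balls.

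*Lemma 6.3:* Put $F_\xi=\sum_b\xi_b\chi_b$ and $v_\xi=\sum_b\xi_b^2q_b$. Fix $\epsilon>0$. With high probability, for all $h$ and all $\xi\in[-t,t]^m$,

$$\frac1J\sum_Q\Big|\langle e^{iF_\xi}\rangle_Q-e^{-v_\xi(Q)/2}\Big|\le\epsilon.$$

*Proof:* Let $Z_\xi=\exp(iF_\xi+v_\xi/2)$. On the event of Lemma 6.2, $|Z_\xi|\le\Gamma$ for all $\xi\in[-t,t]^m$, where $\Gamma$ is a constant.

Fix $\beta\in(0,1)$, $h$ and $\xi$. Fix also a function $\psi$ that is constant on cells, with values in $\{\pm1,\pm i\}$. We reveal the centers in order and build a vector $\xi'$ by replacing some coordinates of $\xi$ with zero.

Before step $b$, set $f=\psi Z_{(\xi_1',\dots,\xi_{b-1}',0,\dots,0)}$. If $\|f\|_\infty>\Gamma$, replace $f$ by zero. *Accept* $b$, setting $\xi'_b=\xi_b$, if

$$t|\langle f\chi_b\rangle|+t^2|\langle f(\chi_b^2-q_b)\rangle|\le R^{-\eta/4}/m.\tag{6}$$

Otherwise *reject* $b$ and set $\xi'_b=0$.

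The function $f$ depends only on earlier centers. By Lemma 6.1, Chebyshev's inequality and (4), the conditional probability of rejection is

$$\lesssim R^{\eta/2}m^2\big(t^2a^{d+1}+t^4a^2R^{-1/2}\big)\lesssim R^{-3\eta/2}.$$

So more than $\beta m$ rejections occur with probability at most $2^mR^{-\eta\beta m}$.

This is small enough for a union bound over all $h$, the $4^J$ functions $\psi$, and a sup-norm $\beta t$-net of $[-t,t]^m$ with at most $(2/\beta)^m$ points. From now on, assume that all these runs have at most $\beta m$ rejections and that the event of Lemma 6.2 holds. In particular, $f$ is never replaced by zero.

Since $|\chi_b|\le\chi_b^2$, an accepted step multiplies $Z$ by

$$1+i\xi_b\chi_b-\tfrac12\xi_b^2(\chi_b^2-q_b)+O\big(t^3(\chi_b^2+q_b)\big).$$

Summing the increments with (6) gives

$$|\langle\psi(Z_{\xi'}-1)\rangle|\lesssim R^{-\eta/4}+mt^3a=o(1).$$

Now let $\xi\in[-t,t]^m$ and $\psi$ be arbitrary. Let $\xi'$ come from the run for $\psi$ and the net point nearest to $\xi$. Then

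$$\sum_b(\xi_b-\xi_b')^2\le2\beta mt^2,\qquad\sum_b|\xi_b^2-\xi_b'^2|\le3\beta mt^2.$$

Lemma 6.2 and (4) give $\|F_\xi-F_{\xi'}\|_2\lesssim\sqrt\beta$ and $\|v_\xi-v_{\xi'}\|_1\lesssim\beta$. Both $Z_\xi$ and $Z_{\xi'}$ are bounded by $\Gamma$, so

$$|\langle\psi(Z_\xi-1)\rangle|\lesssim\sqrt\beta+o(1).$$

Choose $\psi$ so that $\operatorname{Re}(\psi\langle Z_\xi-1\rangle_Q)\ge|\langle Z_\xi-1\rangle_Q|/\sqrt2$ on every cell. This bounds the average of $|\langle Z_\xi\rangle_Q-1|$. Multiply each term by $e^{-v_\xi(Q)/2}\le1$, and take $\beta$ small. ■

*Lemma 6.4:* For $0<\tau<1$ there are $L$ and $K_0\ge1$, depending only on $d$ and $\tau$, with the following property. Fix $\lambda\ge1$ and $\epsilon>0$. With high probability, for every $\xi\in[-t,t]^m$, all but at most $\epsilon J$ cells satisfy

$$|\varphi_Q(\xi)|\ge\tau\ \Longrightarrow\ \sum_bw_{bQ}(\xi_b/t)^2\le\frac{K_0m}{\lambda^2J}.$$

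*Proof:* Let $|f|\le1$. Averaging $L$ shifts of $f$ and applying Cauchy–Schwarz gives the standard differencing inequality

$$|\langle f\rangle_Q|^2\le\frac1L+\max_{1\le j\le L}\big|\langle f\,\overline{f(\cdot+j\delta e_1)}\rangle_Q\big|+O(L\delta/s).$$

Put $\tau_0=\tau$, $\tau_{j+1}=\tau_j^2/2$ and $L=\lceil2/\tau_d\rceil$. If $|\varphi_Q(\xi)|\ge\tau$, then $d$ applications of the inequality give $|\langle e^{iF_\xi}\rangle_Q|\ge\tau_d$ for some $h$.

Apply Lemma 6.3 with accuracy $\epsilon\tau_d/(2L^d)$. Outside a set of at most $\epsilon J$ cells, its error is at most $\tau_d/2$ for every $h$. On the remaining cells, the $h$ just found satisfies $v_\xi(Q)\le K_0:=2\ln(2/\tau_d)$. Now use (4) and (5). ■

For a set $\Omega$ of cells, define

$$\mathcal A_\tau(\Omega)=\{\theta:|\varphi_Q(\theta)|\ge\tau\text{ for all }Q\in\Omega\}.$$

*Lemma 6.5:* For $0<\tau<1$ there is an integer $K\ge2$, depending only on $\tau$ and $\eta$, such that the following holds with high probability. Divide any cube of side $t$ in $\mathbb R^m$ into $K^m$ equal half-open subcubes. For any $\Omega$ with $|\Omega|=\omega J$, the set $\mathcal A_\tau(\Omega)$ meets at most $K^{m(1-\omega+4\eta)}$ of them.

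*Proof:* Let $k=\lceil4/(\tau^2\eta)\rceil$, and choose $K$ with $K^\eta\ge3k+1$. Assume the conclusions of Lemmas 6.2 and 6.4, with threshold $\tau^2/2$, $\lambda^2=K^2K_0/\eta$ and $\epsilon=\eta/(2k)$.

Suppose $\mathcal A_\tau(\Omega)$ meets $T\ge1$ subcubes, and select one of its points from each. Draw $\theta^0,\dots,\theta^k$ independently and uniformly from these $T$ points.

For $Q\in\Omega$, call an index $j$ *isolated* if $|\varphi_Q(\theta^j-\theta^{j'})|<\tau^2/2$ for all $j'\ne j$. Suppose there are $r$ isolated indices. Multiply their functions $\exp(i\sum_b\theta_b^j1_{B_b})$ by unit constants so that their means on $Q$ are real and at least $\tau$. Cauchy–Schwarz for their sum gives

$$r^2\tau^2\le r+r^2\tau^2/2.$$

Hence $r\le2/\tau^2$. By symmetry, the index $0$ is isolated with probability at most $\eta/2$.

Call $Q\in\Omega$ *good* if $0$ is not isolated and $Q$ is not exceptional in Lemma 6.4 for any of the $k$ vectors $\theta^0-\theta^j$. The expected number of good cells is at least $(\omega-\eta)J$. Let

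$$\mathcal F=\Big\{b:\min_{1\le j\le k}|\theta_b^0-\theta_b^j|>t/K\Big\}.$$

On a good cell, Lemma 6.4 applies to some $\theta^0-\theta^j$ and gives $\sum_{b\in\mathcal F}w_{bQ}\le\eta m/J$. Lemma 6.2 then gives $\sum_{b\notin\mathcal F}w_{bQ}\ge(1-2\eta)m/J$. Sum over good cells and use $\sum_Qw_{bQ}=1$ to obtain

$$m-\mathbf E|\mathcal F|\ge(\omega-\eta)(1-2\eta)m\ge(\omega-3\eta)m.$$

Given $\theta^1,\dots,\theta^k$, we can describe the subcube of $\theta^0$ one coordinate at a time. For $b\notin\mathcal F$, give an index $j$ and an offset in $\{-1,0,1\}$ from the subinterval of $\theta_b^j$. For $b\in\mathcal F$, give a special symbol followed by one of the $K$ subintervals. Therefore

$$\log T=H(\theta^0\mid\theta^1,\dots,\theta^k)\le m\log(3k+1)+\mathbf E|\mathcal F|\log K\le m(1-\omega+4\eta)\log K.$$

■

### A. Proof of Theorem 3.3

*Proof:* Let $\Theta=[-R^{-g},R^{-g})^m$, and let $\Omega$ be the set of $\omega J$ cells in the statement.

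Consider the product of the symmetric triangular densities on the sides of $\Theta$. It is at most $2^m/|\Theta|$. Its Fourier transform is nonnegative, and is at least $0.9^m$ on $[-R^g,R^g]^m$. By independence of the points, the probability in the theorem is therefore at most

$$\frac{3^m}{|\Theta|}\int_\Theta\prod_{Q\in\Omega}|\varphi_Q(\theta)|^{\epsilon s^d}\,d\theta.\tag{7}$$

This is Esseen's inequality.

Take $\tau=2^{-2\sigma\mu/(\epsilon\eta)}$. If $|\varphi_Q(\theta)|<\tau$ on at least $\eta J$ cells of $\Omega$, the integrand is at most $\tau^{\epsilon\eta N^d}\le R^{-\sigma m}$. Every other $\theta$ lies in $\mathcal A_\tau(\Omega')$ for some $\Omega'$ with $|\Omega'|\ge(\omega-\eta)J$.

Subdivide $\Theta$ repeatedly, into cubes of sides $t_j=2R^{-g}K^{-j}$, with $K$ from Lemma 6.5. The number $k$ of admissible $t_j$ is $O(\log R)$ and satisfies $K^k\ge R^{\sigma-g-3\eta}$. With probability tending to one, Lemma 6.5 holds at all these scales.

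Write $x_+=\max\{x,0\}$. At each admissible scale, the total volume of the cubes meeting $\mathcal A_\tau(\Omega')$ shrinks by a factor of at least $K^{m(\omega-5\eta)_+}$. Hence

$$\frac{|\mathcal A_\tau(\Omega')\cap\Theta|}{|\Theta|}\le R^{-m(\omega-5\eta)_+(\sigma-g-3\eta)_+}\le R^{-m((\sigma-g)\omega-(5\sigma+3)\eta)}.$$

There are at most $2^J=2^{o(m)}$ sets $\Omega'$. For large $R$, (7) is thus at most $R^{-m((\sigma-g)\omega-(5\sigma+4)\eta)}$. Since $\eta$ may be taken arbitrarily small, the theorem follows. ■
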